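\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newenvironment{definition}{\par\medskip\noindent\textbf{Definition.} }{\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Zp}{\mathbb{Z}_p}
\newcommand{\K}{\mathcal{K}}

\begin{document}
\title[The Worst-Case Value of Repeated Choices]{The Worst-Case Value of Repeated Choices in the Random Utility Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Choice probabilities often fail to determine the distribution of preferences. We ask how closely they determine it. Each agent has a fixed ranking of finitely many alternatives, and the analyst knows the joint distribution of choices from every list of $T$ menus. She estimates the distribution of the vector of percentile ranks. Her error is the average loss per alternative under the best matching of her estimate with the population. For every $T$ and every continuous single-crossing loss, the minimax error converges, as the number of alternatives grows, to the error of the best rounding of a percentile to $T+1$ values. Under squared loss the limit is $1/(12(T+1)^2)$. The lower bound holds even if she only has to approximate one preference in the support. For mixed logit populations with bounded mean utilities and many alternatives, the absolute error is of order $1/T$, as in the worst case.
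\end{abstract}

\maketitle

\section{Introduction}

A random utility model explains choice frequencies by a distribution of preferences, and this distribution is usually what the analyst wants to learn. \citet{turansick2022} determines when she can learn it exactly: no two preferences in the population may share a contour set while differing both above and below it. This is a demanding condition. With four or more alternatives, every population with full support violates it. Observing each agent several times does not remove the difficulty. For any fixed number of observations per agent, identification fails once there are enough alternatives.

A failure of uniqueness says little about how much has been lost. The distributions that fit the data might be minor variants of one another, or they might describe very different populations. We therefore ask a quantitative question. If we observe $T$ choices from each agent and place no restriction on preferences, how accurately can we be sure to recover the population? The case $T=1$ is the classical model, and larger values of $T$ describe panels.

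Our first result gives the exact answer for every $T$ in the limit of many alternatives. We describe a preference by the percentile rank that it gives to each alternative. The analyst estimates the distribution of these vectors, and we charge her the average loss per alternative after matching her estimate with the true population. For every continuous single-crossing loss, the best guarantee equals the error of rounding a percentile optimally to $T+1$ values. The guarantee is $1/(4(T+1))$ for absolute error and $1/(12(T+1)^2)$ for squared error. Thus the share of the variance of percentile ranks that she can be sure to recover is
$$1-\frac{1}{(T+1)^2}.$$
This is $3/4$ in a cross section, $8/9$ with two choices per agent, and $15/16$ with three.

The estimator that attains the bound is elementary. It cuts each ranking at $T$ fixed positions and reports the distribution of the resulting tiers. The substance of the theorem is that no estimator has a better guarantee. The data reveal the distribution of tiers for every placement of the cuts, and all of these distributions must fit together. Under Turansick's condition, fitting them together recovers the entire population even when $T=1$. We show that in the worst case it adds nothing.

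Our second result supplies the populations behind this lower bound. They generate exactly the same panel data, yet no single guess does better than rounding on average across them, even if it is compared with the most favorable member of each. Approximating one preference in the population is therefore as hard, in the worst case, as approximating the whole distribution. These populations are specially constructed and need a very large number of alternatives. Our third result shows that, up to a constant factor, the same absolute error arises for mixed logit populations with bounded mean utilities.

After discussing earlier work, we set up the model in Section 2 and state the results in Section 3. Section 4 describes their scope. The appendix contains the proofs.

\subsection{Related Literature}
The random utility model is due to \citet{block1960}. \citet{falmagne1978} shows that its choice probabilities carry the same information as the distribution of each alternative's contour set, and \citet{fiorini2004} expresses this information as a network flow. \citet{barbera1986} and \citet{fishburn1998} give examples of non-uniqueness. Our starting point is \citet{turansick2022}, who shows that the pattern in Fishburn's example accounts for every failure of uniqueness, and that the support is identified only when the distribution is. Later work studies restrictions that restore exact identification \citep{chambers2025,caradonna2026}. A related approach singles out one representation, as in \citet{apesteguia2017} and \citet{suleymanov2024}. We impose no restriction and measure the error that remains.

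Several papers use the joint distribution of choices across menus. \citet{dardanoni2023} use it to identify preferences and cognition. \citet{lin2020} shows that joint choices from three menus identify random weighted utility over three prizes. The multivariate M\"obius inversion in Section 2 appears in \citet{chambers2024}. The idea of measuring how fast an identified set shrinks with the length of a panel is familiar from \citet{chernozhukov2013}. \citet{tian2017} obtain a transportation error of order $1/T$ for a population of coins, each tossed $T$ times. Our agents have types of unbounded dimension, and we obtain the exact constant.

The proofs borrow three ideas. The first is that a process on a tree can be imitated locally by a periodic one; see \citet{bowen2003}. The second is to separate distant vertices of a finite graph by counting edge crossings modulo a prime, as in the homology covers of \citet{arzhantseva2012}. The third is the existence of representations with small support, which \citet{broder2000} use for min-wise independent permutations. The main new ingredient is an induction on the number of tiers, which separates distant preferences while leaving the panel data exactly unchanged.

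\section{The Random Utility Model and Repeated Choice}

Let $X$ be a set of $n$ alternatives and let $\Pi$ be the set of linear orders on $X$. A \textbf{population} is a distribution $\nu\in\Delta(\Pi)$. We write $U_\pi(x)$ for the set of alternatives that $\pi$ ranks weakly above $x$. The \textbf{percentile} of $x$ is
$$r_\pi(x)=|U_\pi(x)|/n,$$
so better alternatives have smaller percentiles. Fix an integer $T\geq 1$. Each agent makes $T$ choices using the same order. For $x_t\in A_t\subseteq X$, let
$$P_\nu(x_1,\dots,x_T;A_1,\dots,A_T)=\nu\{\pi : x_t \text{ is $\pi$-best in } A_t \text{ for all } t\}.$$

\begin{definition}
Two populations $\nu$ and $\nu'$ are $T$-equivalent if $P_\nu=P_{\nu'}$. We write $I_T(\nu)$ for the set of populations that are $T$-equivalent to $\nu$.
\end{definition}

The analyst knows $P_\nu$ exactly, for all lists of menus. This also gives her the outcome distribution of any experiment that selects an agent's $T$ menus adaptively, such as asking for her top $T$ alternatives in order. M\"obius inversion in each menu gives
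\begin{multline}\label{eq:mobius}
\nu\{\pi: U_\pi(x_t)=(X\setminus A_t)\cup\{x_t\}\text{ for all }t\}\\
=\sum_{B_1\supseteq A_1,\dots,B_T\supseteq A_T}(-1)^{\sum_t|B_t\setminus A_t|}\,P_\nu(x_1,\dots,x_T;B_1,\dots,B_T).
\end{multline}
Conversely, $U_\pi(x)$ determines the menus from which $\pi$ chooses $x$. Hence two populations are $T$-equivalent if and only if, for all $x_1,\dots,x_T$, they induce the same joint distribution of $U_\pi(x_1),\dots,U_\pi(x_T)$.

\begin{example}[Fishburn's Example with $T$ Choices]
Divide a fixed order into $T+1$ consecutive segments of the same length $b\geq 2$. Let $\nu_1$ be uniform on the orders obtained by reversing an even number of segments, and let $\nu_2$ be uniform on those obtained by reversing an odd number. Any $T$ alternatives miss some segment. Reversing that segment exchanges $\nu_1$ and $\nu_2$ and preserves the contour sets of the $T$ alternatives. So $\nu_1$ and $\nu_2$ are $T$-equivalent.
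\end{example}

The case $T=1$ and $b=2$ is the example of \citet{fishburn1998}. Although the two populations have disjoint supports, they are quite similar. Reversing one segment moves the average alternative by at most $1/(2(T+1)^2)$ on the percentile scale. To distinguish such failures of identification from more serious ones, we need a measure of error.

\begin{definition}
A loss is a continuous function $\ell:Z\times[0,1]\to[0,1]$, where $Z$ is a non-empty compact metric space of predictions. It is single-crossing if $Z\subseteq\mathbb{R}$ and, for all $z<z'$ and $u<u'$, $\ell(z',u)<\ell(z,u)$ implies $\ell(z',u')<\ell(z,u')$.
\end{definition}

The leading examples have $Z=[0,1]$ and $\ell(z,u)=|z-u|^a$ with $a>0$. These remain single-crossing when multiplied by a positive continuous weight that depends on $u$, so the analyst may care most about the top of the ranking.

A \textbf{report} is a function $\alpha:X\to Z$, which we read as a guess about one agent. Its loss against an order $\pi$ is
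$$L(\alpha,\pi)=\frac1n\sum_{x\in X}\ell(\alpha(x),r_\pi(x)).$$
An \textbf{estimate} is a finitely supported distribution $\mu$ over reports. Let $W(\mu,\nu)$ be the least expected value of $L(\alpha,\pi)$ over joint distributions with marginals $\mu$ and $\nu$. Under absolute loss, $W$ is the Wasserstein distance between distributions of percentile vectors.

\begin{definition}
The error at $\nu$ and the minimax error are
$$e_T(\nu)=\inf_\mu\ \sup_{\nu'\in I_T(\nu)}W(\mu,\nu'),\qquad E_T(n)=\sup_{\nu\in\Delta(\Pi)}e_T(\nu).$$
\end{definition}

The estimate may depend on the data in any way. Under absolute loss, $e_T(\nu)$ is the radius of the identified set, and \citet{turansick2022} characterizes the populations with $e_1(\nu)=0$.

\section{Characterizing the Minimax Error}

We express our results through the following number, which is the optimal distortion in the quantization problem of \citet{lloyd1982}.

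\begin{definition}
The rounding error of a loss $\ell$ is
$$Q_T=\min_{z_0,\dots,z_T\in Z}\ \int_0^1\min_{0\leq j\leq T}\ell(z_j,u)\,du.$$
\end{definition}

\begin{theorem}\label{thm:value}
For every $T\geq1$ and every single-crossing loss,
$$\lim_{n\to\infty}E_T(n)=Q_T.$$
For $Z=[0,1]$ and $\ell(z,u)=|z-u|^a$ with $a>0$, the limit is $\dfrac{1}{(a+1)(2T+2)^a}$.
\end{theorem}

The upper bound is short. Under single crossing, optimal rounding divides the percentile scale into at most $T+1$ intervals. The rounded version of a ranking is then a function of $T$ of its contour sets, so its distribution can be computed from \eqref{eq:mobius}. The lower bound follows from our second theorem, which does not need single crossing.

\begin{theorem}\label{thm:support}
Fix $T\geq 1$, a loss, and $\varepsilon>0$. There are integers $k$ and $n_0$ such that, whenever $n\geq n_0$, there are $T$-equivalent populations $\nu_1,\dots,\nu_k$ with the following property. For every report $\alpha$ and every selection of an order $\pi_j$ from the support of each $\nu_j$,
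$$\frac1k\sum_{j=1}^kL(\alpha,\pi_j)\geq Q_T-\varepsilon.$$
\end{theorem}

Suppose the analyst only has to draw one report at random, and is charged its loss against the closest order in the true support. By Theorem \ref{thm:support}, some population consistent with the data leaves her with an expected loss of at least $Q_T-\varepsilon$. For single-crossing losses, this easier task therefore has the same limiting minimax error as estimating the whole population. This is a quantitative, worst-case counterpart of Theorem 3 in \citet{turansick2022}.

Here is the idea of the construction. Divide a ranking into many small blocks and break ties within blocks by a fixed rule. Any $T$ chosen alternatives lie in at most $T$ blocks. If we keep those blocks and shuffle the alternatives within each of the remaining tiers, the contour sets of the chosen alternatives do not change. We therefore give each ranking, for each set of at most $T$ blocks, one such shuffled companion in every other population. The companions need companions of their own, and this produces an infinite tree of rankings. The lower bound is easy on the tree. Different shuffles are independent, so a single report can anticipate only a few of them.

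The difficulty is that a population must be finite. We cannot truncate the tree, since most rankings would then lack companions. We can wrap it into a finite graph that looks the same locally, but rankings that are far apart in the graph may then happen to be alike.

To prevent this, we give each alternative many independent candidate positions and a pointer that selects the one in use. During a shuffle, the pointer may move between candidates in the same tier without affecting the data. Along any long path there is very likely to be a step at which the candidates occupy fewer tiers than the maximum, and we move the pointer only at such steps. Making its movement unpredictable is then a problem of the original kind with one tier fewer. An induction on the number of tiers completes the construction.

Our last result concerns populations that are used in applications.

\begin{definition}
A population is mixed logit with range $B$ if agents rank alternatives by $v_x+\epsilon_x$, where the $\epsilon_x$ are independent standard Gumbel variables and $v$ is an independent random vector with $\max_xv_x-\min_xv_x\leq B$. An agent keeps both $v$ and $\epsilon$ across her $T$ choices.
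\end{definition}

\begin{theorem}\label{thm:logit}
Fix $T\geq 1$ and $B\geq0$, and let $\ell(z,u)=|z-u|$ with $Z=[0,1]$. As $n\to\infty$, uniformly over mixed logit populations $\nu$ with range $B$,
$$\frac{e^{-B-2}}{4(T+1)}-o(1)\leq e_T(\nu)\leq\frac{1}{4(T+1)}+o(1).$$
\end{theorem}

The reason is a count. The data impose roughly $(T+1)^n$ linear restrictions, so they have a representation with roughly that many orders. A mixed logit population is too diffuse to be approximated well by so few orders.

\section{Discussion}

For single-crossing losses, Theorem \ref{thm:value} tells us what one more observation per agent buys in the worst case: one more tier. The length of panel needed for a given accuracy stays bounded as the number of alternatives grows. Example 1 shows that the length needed for exact identification does not. The theorem also shows where identifying assumptions do their work. In large choice environments, any method that guarantees an error below $Q_T$ by a fixed margin must exclude some populations in advance.

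Our results concern identification, so we have treated the choice probabilities as known. The lower bounds continue to hold with fewer menus or with sampling error. The upper bound uses the complete data, and we make no claim about the sample size needed to approach it. The number $n_0$ in Theorem \ref{thm:support} is enormous, and the proof gives no useful rate of convergence.

We have also allowed reports to contain ties and have measured loss one alternative at a time. One could instead require reports to be linear orders and count the fraction of pairs that are ranked incorrectly. Cutting into $T+1$ tiers of nearly equal size and ordering each tier at random gives an expected fraction of at most $1/(2(T+1))$. The fraction is at least the mean absolute error in percentiles \citep{diaconis1977}, so Theorem \ref{thm:support} gives a limiting lower bound of $1/(4(T+1))$. We do not determine the exact constant for this criterion.

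\appendix
\section{Omitted Proofs}

We write $[N]=\{1,\dots,N\}$ and let $\Zp$ denote the integers modulo a prime $p$.

\subsection{Proof of Theorem \ref{thm:value}}
Let $z_0\leq\dots\leq z_T$ attain $Q_T$, and let $j(u)$ be the least index that minimizes $\ell(z_j,u)$. At $u$, the prediction $z_{j(u)}$ is strictly better than every prediction with a lower index. By single crossing this remains so at all larger percentiles. Thus $j$ is non-decreasing.

Define $\alpha_\pi(x)=z_{j(r_\pi(x))}$. For $t\in[T]$, let $c_t$ be the number of $i\in[n]$ with $j(i/n)<t$. The report $\alpha_\pi$ is a function of the $T$ sets consisting of the best $c_t$ alternatives under $\pi$. When $c_t\geq1$, such a set equals $U_\pi(x)$ for exactly one $x$. The joint distribution of these sets is therefore a sum of probabilities of the form \eqref{eq:mobius}. It follows that $\alpha_\pi$ has the same distribution $\mu$ under every $\nu'\in I_T(\nu)$. Matching $\alpha_\pi$ with $\pi$ gives
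$$W(\mu,\nu')\leq\frac1n\sum_{i=1}^n\min_j\ell(z_j,i/n).$$
The right side does not depend on $\nu$ and converges to $Q_T$.

For the lower bound, take the populations of Theorem \ref{thm:support}. Every estimate $\mu$ satisfies
$$\max_jW(\mu,\nu_j)\geq\E_{\alpha\sim\mu}\Big[\frac1k\sum_{j=1}^k\ \min_{\pi:\,\nu_j(\pi)>0}L(\alpha,\pi)\Big]\geq Q_T-\varepsilon.$$
So $E_T(n)\geq Q_T-\varepsilon$ for all large $n$.

Finally, let $\ell(z,u)=|z-u|^a$. The points within distance $t$ of some $z_j$ have measure at most $(2T+2)t$. Hence
$$Q_T\geq\int_0^{1/(2T+2)}at^{a-1}\big(1-(2T+2)t\big)\,dt=\frac{1}{(a+1)(2T+2)^a},$$
and the midpoints of $T+1$ equal intervals attain this value. \qed

\subsection{Proof of Theorem \ref{thm:support}}
The induction requires a more general setting than rankings. Let $\Omega$ be a non-empty finite set of labels and let $\K$ be a set of partitions of $\Omega$. Cells of partitions are non-empty.

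\begin{definition}
A partition of $\Omega$ is $(D,\eta)$-coarse if it has at most $D$ cells and some collection of at most $T+1$ cells covers at least $(1-\eta)|\Omega|$ labels.
\end{definition}

Given a prime $p$, let $F$ be the free product of cyclic groups of order $p$ with generators $g_K$, $K\in\K$. Each element of $F$ is uniquely a reduced word $w=g_{K_1}^{j_1}\cdots g_{K_t}^{j_t}$, in which the exponents are non-zero elements of $\Zp$ and consecutive partitions differ. We call the factors syllables and write $|w|=t$. The \textbf{signature} of a word is its image under the homomorphism $\sigma:F\to\Zp^{\K}$ that records the total exponent of each generator.

\begin{definition}
A labeling is a map $f:F\to\Omega$ such that $f(w)$ and $f(wg_K)$ lie in the same cell of $K$, for all $w$ and $K$. It is periodic if there is a subgroup $H$ of finite index with $f(vw)=f(w)$ for all $v\in H$ and $w\in F$. A scheme is a random periodic labeling $f$, with finitely many realizations and rational probabilities, such that $f(w)$ is uniform on $\Omega$ for every $w$.
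\end{definition}

In the application, words will be agents, realizations of $f$ will be alternatives, and $f(w)$ will be the block in which agent $w$ places the alternative. For every scheme there is a finite quotient group of $F$ through which $\sigma$ and all realizations factor. To obtain it, intersect the kernel of $\sigma$ with the finitely many subgroups $H$ and take the normal core.

The tree of independent shuffles corresponds to the following random labeling $\xi$, which need not be periodic. Let $\xi(1)$ be uniform. If $w$ is obtained by appending the syllable $g_K^j$ to a shorter reduced word $v$, draw $\xi(w)$ uniformly from the cell of $K$ containing $\xi(v)$. Use independent draws for different words.

\begin{claim}\label{cl:local}
For every $R\geq1$ there is a scheme $y$ such that, for every $w\in F$, the family $(y(wu))_{|u|\leq R}$ has the same distribution as $(\xi(u))_{|u|\leq R}$.
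\end{claim}

\begin{proof}
The restriction of $\xi$ to words of length at most $R$ has rational probabilities. Take a finite list $Y$ of its realizations, with repetitions, such that a uniform member of $Y$ has this distribution. We treat repeated entries as distinct members.

Fix $K$. Let $B_K$ consist of the words $g_K^jv$, where $j\in\Zp$, $|v|\leq R-1$, and $v$ does not begin with a power of $g_K$. This set contains all words of length at most $R-1$ and is closed under left multiplication by $g_K$. Given their common cell of $K$, the labels $\xi(g_K^j)$ are independent and uniform on that cell. The branches attached to them grow independently by the same rule. So the distribution of the restriction of $\xi$ to $B_K$ is invariant under the shift $(\theta b)(u)=b(g_Ku)$.

Every orbit of $\theta$ has size $1$ or $p$, and the restrictions in one orbit occur equally often in $Y$. Thus $\theta$ lifts to a permutation $a\mapsto a\cdot g_K$ of $Y$ whose $p$th power is the identity. These permutations define a right action of $F$ on $Y$, with
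$$(a\cdot g_K^j)(u)=a(g_K^ju)\quad\text{for }|u|\leq R-1.$$
Induction on length gives $(a\cdot u)(1)=a(u)$ for $|u|\leq R$.

Now let $a$ be uniform on $Y$ and put $y(w)=(a\cdot w)(1)$. For $|u|\leq R$ we have $y(wu)=(a\cdot w)(u)$, and $a\cdot w$ is uniform on $Y$. This gives the required distribution. In particular, $y$ is a labeling with uniform marginals. It is periodic because the stabilizer of $a$ has finite index.
\end{proof}

Claim \ref{cl:local} says nothing about words that are far apart. The next claim controls all words at once. Fix a non-empty finite set $Z_0$ of predictions. For functions $\lambda_i:Z_0\times\Omega\to[0,1]$ and a non-empty set $I$ of indices, define
\begin{align*}
Q(\lambda_i)&=\min_{z_0,\dots,z_T\in Z_0}\frac1{|\Omega|}\sum_{\omega\in\Omega}\min_j\lambda_i(z_j,\omega),\\
V(I)&=\frac1{|\Omega|}\sum_{\omega\in\Omega}\min_{z\in Z_0}\frac1{|I|}\sum_{i\in I}\lambda_i(z,\omega).
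\end{align*}
The first is a rounding error. The second is the loss of a predictor who sees a label shared by all indices in $I$, but must make one prediction for all of them.

\begin{claim}\label{cl:main}
For all integers $D\geq0$ and $s\geq1$ and every $\varepsilon>0$, there are $\eta>0$ and integers $k\geq s$ and $p_0$ with the following property. For every prime $p\geq p_0$, every $\Omega$, and every set $\K$ of $(D,\eta)$-coarse partitions of $\Omega$, there is a scheme $f$ such that
\begin{equation}\label{eq:goal}
\E\Big[\min_{z\in Z_0}\frac1k\sum_{i=1}^k\lambda_i(z,f(w_i))\Big]\geq q-\varepsilon
\end{equation}
for all words $w_1,\dots,w_k$, functions $\lambda_1,\dots,\lambda_k$ as above, and numbers $q$ that satisfy
\begin{enumerate}
\item[(a)] $Q(\lambda_i)\geq q$ for every $i$;
\item[(b)] $V(I)\geq q$ for every $I\subseteq[k]$ of size $s$ on which $\sigma(w_i)$ is constant.
\end{enumerate}
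\end{claim}

It is important that $\eta$, $k$, and $p_0$ do not depend on $\Omega$ or $\K$. We first deduce the theorem from Claim \ref{cl:main} and then prove the claim.

\subsubsection*{From labelings to populations}
Let $\delta=\varepsilon/5$. By compactness there is a finite $Z_0\subseteq Z$ such that each $z\in Z$ has some $z'\in Z_0$ with $|\ell(z,u)-\ell(z',u)|\leq\delta$ for all $u$. Apply Claim \ref{cl:main} with $D=2T+1$, $s=2$, and tolerance $\delta$ to obtain $\eta$, $k$, and $p_0$. Fix a prime $p\geq\max\{p_0,k\}$. Choose an integer $m\geq T/\eta$ such that $|u-u'|\leq2/m$ implies $|\ell(z,u)-\ell(z,u')|\leq\delta$ for all $z$.

Let $\Omega=[m]$. For non-empty $A\subseteq[m]$ with $|A|\leq T$, let $K_A$ be the partition into the singletons of $A$ and the maximal intervals of $[m]\setminus A$. There are at most $T+1$ such intervals, and they miss at most $T\leq\eta m$ labels. So $K_A$ is $(2T+1,\eta)$-coarse. Let $\K$ be the set of these partitions and let $f$ be the scheme from Claim \ref{cl:main}.

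Represent $f$ as a uniform draw from a finite list of labelings. Assign a labeling $f_x$ to each $x\in X$ by using as many complete copies of the list as possible. Say that these copies account for $n_1$ alternatives. Give the remaining alternatives the constant labeling $m$. For all large $n$ we have $(n-n_1)/n\leq\min\{\delta,1/m\}$.

For $w\in F$, let $\pi_w$ rank alternatives with smaller $f_x(w)$ higher, breaking ties by one fixed order on $X$. Since $f(w)$ is uniform, each label is taken by exactly $n_1/m$ of the first $n_1$ alternatives. Therefore
\begin{equation}\label{eq:percentile}
|r_{\pi_w}(x)-f_x(w)/m|\leq 2/m\quad\text{for all $x$ and $w$.}
\end{equation}
Let $G$ be a finite quotient of $F$ through which $\sigma$ and all the $f_x$ factor. Define the color of $w\in G$ as the sum of the coordinates of $\sigma(w)$, an element of $\Zp$. Let $\nu_j$ be the distribution of $\pi_w$ when $w$ is uniform among the elements of $G$ of color $j$.

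These populations are $T$-equivalent. Fix alternatives $x_1,\dots,x_T$ and labels $b_1,\dots,b_T$, and let $K=K_{\{b_1,\dots,b_T\}}$. The map $w\mapsto wg_K$ is a bijection from color $j$ to color $j+1$. For every $x$ and $t$, it preserves whether $f_x(w)$ is less than, equal to, or greater than $b_t$. So it preserves the event that $f_{x_t}(w)=b_t$ for all $t$, and on this event it preserves every $U_{\pi_w}(x_t)$. Summing over $b_1,\dots,b_T$ shows that $\nu_j$ and $\nu_{j+1}$ induce the same joint distribution of these contour sets.

Now take any report $\alpha$ and any words $w_1,\dots,w_k$ of colors $1,\dots,k$. Their signatures are distinct, so condition (b) is vacuous. Put $\lambda_j(z,\omega)=\ell(z,\omega/m)$. By the choice of $m$, condition (a) holds with $q=Q_T-\delta$. The choice of $Z_0$, together with \eqref{eq:percentile} and \eqref{eq:goal}, gives
\begin{align*}
\frac1k\sum_{j=1}^kL(\alpha,\pi_{w_j})
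&\geq\frac1n\sum_{x\in X}\min_{z\in Z_0}\frac1k\sum_{j=1}^k\lambda_j(z,f_x(w_j))-2\delta\\
&\geq\frac{n_1}{n}(Q_T-2\delta)-2\delta\ \geq\ Q_T-5\delta.
\end{align*}
This is the conclusion of the theorem.

\subsubsection*{The induction}
We prove Claim \ref{cl:main} by induction on $D$. If $D=0$, then $\K$ is empty and $F$ is trivial. Take $k=s$, any $\eta$ and $p_0$, and a uniform label $f(1)$. Then \eqref{eq:goal} follows from (b).

Let $D\geq1$ and put $\delta=\varepsilon/7$. Choose $s'\geq s$ with
\begin{equation}\label{eq:sprime}
s/s'+\sqrt{|Z_0|\,s/s'}\leq\delta.
\end{equation}
Apply the induction hypothesis to $D-1$, $s'$, and $\delta$, obtaining $\eta'$, $k$, and $p_0'$. We keep this $k$, set $\eta=\min\{\delta,\eta'/2\}$, and take $p_0\geq\max\{p_0',k^2/\delta\}$.

Now fix $p$, $\Omega$, and $\K$ as in the claim. By Chebyshev's inequality, we can choose $N$ so large that the following two statements hold.
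\begin{enumerate}
\item[(N1)] For every distribution on $\Omega^k$, the empirical distribution of $N$ independent draws is within $\delta$ of it in total variation with probability at least $1-\delta$.
\item[(N2)] For every set of at most $\eta|\Omega|$ labels, the probability that more than $\eta'N$ of $N$ independent uniform labels fall in the set is at most $\delta/k^2$.
\end{enumerate}
Let $\beta=|\Omega|^{-N}$ and choose $R\geq1$ with $(1-\beta)^{R/2}\leq\delta/k^2$.

Let $\K'$ be the set of all $(D-1,\eta')$-coarse partitions of $[N]$. Denote the associated group, generators, and signature by $F'$, $g'_S$, and $\sigma'$. Let $y$ be the scheme from Claim \ref{cl:local} for $\K$ and $R$. Let $G$ now denote a finite quotient of $F$ through which $\sigma$ and all realizations of $y$ factor. We regard functions on $G$ as functions on $F$. We use three independent ingredients:
\begin{enumerate}
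\item independent copies $y_1,\dots,y_N$ of $y$, which are the candidate labels;
\item a uniformly random function $\phi:G\times\K\to\Zp$;
\item the scheme $f':F'\to[N]$ that the induction hypothesis provides for $\K'$, which will move the pointer.
\end{enumerate}

For $w\in F$ and $K\in\K$, let $S(w,K)$ be the partition of $[N]$ that puts $b$ and $b'$ together when $y_b(w)$ and $y_{b'}(w)$ lie in the same cell of $K$. Note that $S(wg_K,K)=S(w,K)$. Call $(w,K)$ \textbf{open} if $S(w,K)\in\K'$. Define $h:F\to F'$ by $h(1)=1$ and
\begin{equation}\label{eq:h}
h(wg_K^j)=\begin{cases}
h(w)\,\big(g'_{S(w,K)}\big)^{\phi(wg_K^j,K)-\phi(w,K)}&\text{if $(w,K)$ is open,}\\
h(w)&\text{otherwise.}
\end{cases}
\end{equation}
We first use this rule along reduced words. It then holds for all $w$ and $j$, because $S(\cdot,K)$ is constant on each coset $w\langle g_K\rangle$ and the exponents telescope. Our new random labeling is
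$$f(w)=y_{b(w)}(w),\qquad\text{where } b(w)=f'(h(w)).$$

We check that $f$ is a scheme. By \eqref{eq:h}, and because $f'$ is a labeling, the pointers $b(w)$ and $b(wg_K)$ lie in the same cell of $S(w,K)$. Since each $y_b$ is a labeling, $f(w)$ and $f(wg_K)$ lie in the same cell of $K$. Given $y_1,\dots,y_N$ and $\phi$, the pointer $b(w)$ is uniform on $[N]$. So it is independent of the candidates, and $f(w)$ is uniform. There are finitely many realizations, with rational probabilities.

For periodicity, fix a realization of the ingredients and let $H$ be the kernel of $F\to G$. For $v\in H$, the factors appended in \eqref{eq:h} at $vw$ and at $w$ are the same. Hence $h(vw)=h(v)h(w)$, and in particular $h$ restricts to a homomorphism on $H$. Let $H'\subseteq F'$ be a subgroup of finite index under which $f'$ is invariant. Then $\{v\in H:h(v)\in H'\}$ has finite index in $F$, and $f$ is invariant under it.

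Call two words $w$ and $w'$ \textbf{near} if $w'$ and $wu$ have the same image in $G$ for some $u$ with $|u|\leq R$. Otherwise call them \textbf{far}. We treat these two cases separately.

\begin{claim}\label{cl:far}
If $w$ and $w'$ are far, then $\sigma'(h(w))=\sigma'(h(w'))$ with probability at most $4\delta/k^2$.
\end{claim}

\begin{proof}
Form a bipartite graph. Its vertices on one side are the elements of $G$. On the other side there is one vertex for each $K\in\K$ and each coset $\gamma\langle g_K\rangle$ in $G$. The edge $(\gamma,K)$ joins $\gamma$ to its coset for $K$. Both $\phi$ and $S$ are functions on the edges.

For a word $v$, define a vector $c_v\in\Zp^{G\times\K}$ by reading $v$ from the left. A syllable $g_K^j$ read at $\gamma$ contributes $+1$ to the edge $(\gamma g_K^j,K)$ and $-1$ to the edge $(\gamma,K)$. Put $c=c_{w'}-c_w$. This vector is not random. By \eqref{eq:h}, for each $S\in\K'$ the $S$-coordinate of $\sigma'(h(w'))-\sigma'(h(w))$ is
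\begin{equation}\label{eq:chain}
\sum_{e:\,S(e)=S}c(e)\phi(e).
\end{equation}
Condition on $y_1,\dots,y_N$. If some edge with $c(e)\neq0$ is open, then one of the sums \eqref{eq:chain} is uniform on $\Zp$. The signatures then agree with probability at most $1/p\leq\delta/k^2$. It remains to show that such an edge exists with probability at least $1-3\delta/k^2$.

The sum of $c$ over the edges at any coset vertex is zero. At a vertex of $G$, the sum is $+1$ at $w'$, $-1$ at $w$, and zero elsewhere. Consider the component of $w$ in the subgraph of edges with $c(e)\neq0$. Summing $c$ over this component, once from each side of the graph, shows that it contains $w'$. Fix a simple path from $w$ to $w'$ in this component. It visits elements $\gamma_0,\gamma_1,\dots$ of $G$, where $\gamma_t=\gamma_{t-1}g_{K_t}^{j_t}$. Since the path is simple, $j_t\neq0$ and $K_t\neq K_{t+1}$. So it spells a reduced word, which has more than $R$ syllables because $w$ and $w'$ are far.

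For $0\leq t\leq R$, let $Y_t=(y_b(\gamma_t))_{b\in[N]}$ and $S_t=S(\gamma_t,K_{t+1})$. By Claim \ref{cl:local}, $Y_t$ is a Markov chain with uniform marginals on $\Omega^N$. It moves from $Y_t$ to $Y_{t+1}$ by redrawing each coordinate independently within its cell of $K_{t+1}$. Call a time $t<R$ ready if $S_t$ is $(D,\eta')$-coarse. By (N2), each time fails to be ready with probability at most $\delta/k^2$. By Markov's inequality, at least $R/2$ times are ready with probability at least $1-2\delta/k^2$.

For each $t<R$, we can select one label in each cell of $K_{t+1}$ so that the selected labels meet at most $D-1$ cells of $K_{t+2}$. This is immediate if either partition has fewer than $D$ cells. Suppose both have $D$ cells. If every cell of $K_{t+2}$ contained a cell of $K_{t+1}$, the partitions would be equal. So some cell of $K_{t+2}$ contains no cell of $K_{t+1}$, and we select all labels outside it.

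Given $Y_0,\dots,Y_t$, with probability at least $\beta$ every coordinate is redrawn to the selected label of its cell. In that event $S_{t+1}$ is a coarsening of $S_t$ with at most $D-1$ cells. If $t$ is ready, it follows that $S_{t+1}\in\K'$. Applying this at successive ready times, the probability that at least $R/2$ times are ready and no edge $(\gamma_t,K_{t+1})$ with $t\leq R$ is open is at most $(1-\beta)^{R/2}\leq\delta/k^2$. All these edges have $c(e)\neq0$, which completes the proof.
\end{proof}

From now on, fix $w_i$, $\lambda_i$, and $q$ satisfying (a) and (b). By (a), $q\leq1$.

\begin{claim}\label{cl:near}
If $I\subseteq[k]$ has size $s'$ and the words $w_i$, $i\in I$, are pairwise near, then
$$\E\Big[\min_{z\in Z_0}\frac1{s'}\sum_{i\in I}\lambda_i(z,y(w_i))\Big]\geq q-2\delta.$$
\end{claim}

\begin{proof}
Fix $i_0\in I$ and choose words $u_i$ of length at most $R$ with $w_i=w_{i_0}u_i$ in $G$. By Claim \ref{cl:local}, we may replace the family $(y(w_i))_{i\in I}$ by $(\xi(u_i))_{i\in I}$. Divide $I$ into classes according to the value of $u_i$. The minimum of a sum is at least the sum of the minima, so we may bound three kinds of indices separately.

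First, let $J$ be a class with at least $s$ members. Its words have the same signature, because $\sigma$ factors through $G$. Averaging (b) over the subsets of $J$ of size $s$ gives $V(J)\geq q$. Its members share one uniform label, so
$$\E\Big[\min_z\sum_{i\in J}\lambda_i(z,\xi(u_i))\Big]\geq|J|q.$$
Second, if the class $J$ with $u_i=1$ has fewer than $s$ members, its contribution is at least $0\geq|J|q-s$.

Let $I_0$ contain the remaining indices. For $i\in I_0$, let $K_i$ be the partition in the last syllable of $u_i$. Let $\bar\lambda_i(z,\omega)$ be the average of $\lambda_i(z,\cdot)$ over the cell of $K_i$ containing $\omega$. At most $T+1$ cells of $K_i$ cover all but a fraction $\eta$ of the labels. Using the best prediction for each of these cells in the definition of $Q(\lambda_i)$ gives
\begin{equation}\label{eq:cell}
\E\big[\min_z\bar\lambda_i(z,\xi(u_i))\big]\geq Q(\lambda_i)-\eta\geq q-\delta.
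\end{equation}

Put $\Delta_i(z)=\lambda_i(z,\xi(u_i))-\bar\lambda_i(z,\xi(u_i))$. Suppose $i,j\in I_0$ have $u_i\neq u_j$ and $|u_i|\geq|u_j|$. Given the labels of all other words of length at most $|u_i|$, the label $\xi(u_i)$ is uniform on a known cell of $K_i$. Hence $\E[\Delta_i(z)\Delta_j(z)]=0$. Every class in $I_0$ has fewer than $s$ members, and $|\Delta_i(z)|\leq1$. It follows that $\E[(\sum_{i\in I_0}\Delta_i(z))^2]\leq ss'$ for each $z$, and so
$$\E\Big[\max_{z\in Z_0}\Big|\sum_{i\in I_0}\Delta_i(z)\Big|\Big]\leq\sqrt{|Z_0|\,ss'}.$$
By \eqref{eq:cell}, the contribution of $I_0$ is at least $|I_0|(q-\delta)-\sqrt{|Z_0|ss'}$. Add the contributions, divide by $s'$, and apply \eqref{eq:sprime}.
\end{proof}

We can now finish the induction. Call a realization of $y_1,\dots,y_N$ and $\phi$ good if both of the following hold.
\begin{enumerate}
\item Whenever $w_i$ and $w_j$ are far, $\sigma'(h(w_i))\neq\sigma'(h(w_j))$.
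\item The empirical distribution of the vectors $(y_b(w_1),\dots,y_b(w_k))$, $b\in[N]$, is within $\delta$ in total variation of the distribution of $(y(w_1),\dots,y(w_k))$.
\end{enumerate}
There are fewer than $k^2/2$ pairs of indices. By Claim \ref{cl:far} and (N1), a realization is good with probability at least $1-3\delta$.

Fix a good realization and define
$$w_i'=h(w_i),\qquad\lambda_i'(z,b)=\lambda_i(z,y_b(w_i)),\qquad q'=q-3\delta.$$
We verify the hypotheses for $f'$. Each $y(w_i)$ is uniform, so the second property gives $Q(\lambda_i')\geq Q(\lambda_i)-\delta\geq q'$. This is (a). Next, let $I$ have size $s'$ and suppose that $\sigma'(w_i')$ is constant on $I$. By the first property, the words $w_i$, $i\in I$, are pairwise near. Claim \ref{cl:near} and the second property give
$$\frac1N\sum_{b=1}^N\min_z\frac1{s'}\sum_{i\in I}\lambda_i'(z,b)\geq q-3\delta=q'.$$
This is (b).

Since $\lambda_i(z,f(w_i))=\lambda_i'(z,f'(w_i'))$ and $f'$ is independent of the other ingredients, the induction hypothesis shows that the expectation in \eqref{eq:goal}, conditional on a good realization, is at least $q-4\delta$. The quantity inside the expectation is non-negative and $q\leq1$. The unconditional expectation is therefore at least $q-7\delta=q-\varepsilon$. This proves Claim \ref{cl:main} and Theorem \ref{thm:support}. \qed

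\subsection{Proof of Theorem \ref{thm:logit}}
The upper bound follows from Theorem \ref{thm:value}. For the lower bound, we first find an equivalent population with small support.

Fix $x_1,\dots,x_T$ and an order $\pi$. Let $c(x)$ be the number of indices $t$ for which $\pi$ ranks $x$ strictly above $x_t$. Then
$$U_\pi(x_t)=\{x_t\}\cup\{x:c(x)>c(x_t)\}.$$
As $\pi$ varies, the list of these $T$ contour sets thus takes at most $(T+1)^n$ values. By \eqref{eq:mobius}, $I_T(\nu)$ is the set of non-negative solutions of a system of at most $n^T(T+1)^n$ linear equations. These equations already force the total mass to be one. An extreme point $\nu'$ of this polytope has at most $n^T(T+1)^n$ orders in its support.

Identify each order with its vector of percentiles, so that $L$ is a metric on reports. An order within distance $\delta$ of a given order is determined by $n$ integer displacements whose absolute values sum to at most $\delta n^2$. The number of such orders is at most
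$$2^n\binom{\lfloor\delta n^2\rfloor+n}{n}\leq\big(2e(\delta n+1)\big)^n.$$
Given $v$, the logit probability of the order that lists the alternatives as $a_1,\dots,a_n$ from best to worst is
$$\prod_{i=1}^n\frac{e^{v_{a_i}}}{\sum_{j\geq i}e^{v_{a_j}}}\leq\frac{e^{Bn}}{n!}\leq\Big(\frac{e^{B+1}}{n}\Big)^n.$$
The same bound holds after averaging over $v$. So the $\nu$-probability of lying within distance $\delta$ of the support of $\nu'$ is at most
$$n^T\big(2e^{B+2}(T+1)(\delta+1/n)\big)^n.$$
This tends to zero for every fixed $\delta<1/(2e^{B+2}(T+1))$. For such $\delta$ we have $W(\nu',\nu)\geq\delta-o(1)$, uniformly in $\nu$. By the triangle inequality, every estimate is at distance at least $W(\nu',\nu)/2$ from one of $\nu$ and $\nu'$. Letting $\delta$ increase to $1/(2e^{B+2}(T+1))$ gives the lower bound. \qed

\begin{thebibliography}{99}

\bibitem[Apesteguia et~al.(2017)]{apesteguia2017}
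Apesteguia, J., M.~A. Ballester, and J.~Lu (2017): ``Single-Crossing Random Utility Models,'' \emph{Econometrica}, 85, 661--674.

\bibitem[Arzhantseva et~al.(2012)]{arzhantseva2012}
Arzhantseva, G., E.~Guentner, and J.~\v{S}pakula (2012): ``Coarse Non-Amenability and Coarse Embeddings,'' \emph{Geometric and Functional Analysis}, 22, 22--36.

\bibitem[Barber\'a and Pattanaik(1986)]{barbera1986}
Barber\'a, S. and P.~K. Pattanaik (1986): ``Falmagne and the Rationalizability of Stochastic Choices in Terms of Random Orderings,'' \emph{Econometrica}, 54, 707--715.

\bibitem[Block and Marschak(1960)]{block1960}
Block, H.~D. and J.~Marschak (1960): ``Random Orderings and Stochastic Theories of Responses,'' in \emph{Contributions to Probability and Statistics}, Stanford University Press.

\bibitem[Bowen(2003)]{bowen2003}
Bowen, L. (2003): ``Periodicity and Circle Packings of the Hyperbolic Plane,'' \emph{Geometriae Dedicata}, 102, 213--236.

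\bibitem[Broder et~al.(2000)]{broder2000}
Broder, A.~Z., M.~Charikar, A.~M. Frieze, and M.~Mitzenmacher (2000): ``Min-Wise Independent Permutations,'' \emph{Journal of Computer and System Sciences}, 60, 630--659.

\bibitem[Caradonna and Turansick(2026)]{caradonna2026}
Caradonna, P. and C.~Turansick (2026): ``Identification in Stochastic Choice,'' working paper.

\bibitem[Chambers et~al.(2024)]{chambers2024}
Chambers, C.~P., Y.~Masatlioglu, and C.~Turansick (2024): ``Correlated Choice,'' \emph{Theoretical Economics}, 19.

\bibitem[Chambers and Turansick(2025)]{chambers2025}
Chambers, C.~P. and C.~Turansick (2025): ``The Limits of Identification in Discrete Choice,'' \emph{Games and Economic Behavior}, 150.

\bibitem[Chernozhukov et~al.(2013)]{chernozhukov2013}
Chernozhukov, V., I.~Fern\'andez-Val, J.~Hahn, and W.~Newey (2013): ``Average and Quantile Effects in Nonseparable Panel Models,'' \emph{Econometrica}, 81, 535--580.

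\bibitem[Dardanoni et~al.(2023)]{dardanoni2023}
Dardanoni, V., P.~Manzini, M.~Mariotti, H.~Petri, and C.~J. Tyson (2023): ``Mixture Choice Data: Revealing Preferences and Cognition,'' \emph{Journal of Political Economy}, 131, 687--715.

\bibitem[Diaconis and Graham(1977)]{diaconis1977}
Diaconis, P. and R.~L. Graham (1977): ``Spearman's Footrule as a Measure of Disarray,'' \emph{Journal of the Royal Statistical Society, Series B}, 39, 262--268.

\bibitem[Falmagne(1978)]{falmagne1978}
Falmagne, J.-C. (1978): ``A Representation Theorem for Finite Random Scale Systems,'' \emph{Journal of Mathematical Psychology}, 18, 52--72.

\bibitem[Fiorini(2004)]{fiorini2004}
Fiorini, S. (2004): ``A Short Proof of a Theorem of Falmagne,'' \emph{Journal of Mathematical Psychology}, 48, 80--82.

\bibitem[Fishburn(1998)]{fishburn1998}
Fishburn, P.~C. (1998): ``Stochastic Utility,'' in \emph{Handbook of Utility Theory}, vol.~1, Kluwer.

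\bibitem[Lin(2020)]{lin2020}
Lin, Y.-H. (2020): ``Random Non-Expected Utility: Non-Uniqueness,'' arXiv:2009.04173.

\bibitem[Lloyd(1982)]{lloyd1982}
Lloyd, S.~P. (1982): ``Least Squares Quantization in PCM,'' \emph{IEEE Transactions on Information Theory}, 28, 129--137.

\bibitem[Suleymanov(2024)]{suleymanov2024}
Suleymanov, E. (2024): ``Branching-Independent Random Utility Model,'' \emph{Journal of Economic Theory}, 220.

\bibitem[Tian et~al.(2017)]{tian2017}
Tian, K., W.~Kong, and G.~Valiant (2017): ``Learning Populations of Parameters,'' \emph{Advances in Neural Information Processing Systems}, 30.

\bibitem[Turansick(2022)]{turansick2022}
Turansick, C. (2022): ``Identification in the Random Utility Model,'' \emph{Journal of Economic Theory}, 203, 105489.

\end{thebibliography}

\end{document}
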